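# Few-Shot Diffusion Fine-Tuning by Score Matching Needs About $\sqrt d$ Noise Levels in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A few-shot diffusion model adapts a frozen backbone by fitting a linear encoder and decoder to target samples. Yang et al. (2024) showed that this avoids a sample size exponential in the latent dimension $d$ when source and target share a latent law. Their general bound uses a loss integrated over all noise levels, while their Gaussian analysis uses a single level. We determine how many levels are needed.

We study the minimizer of the denoising loss on $K$ levels fixed in advance. The latent law is subgaussian with Lipschitz denoisers and polynomial parameters, the backbone is exact, the early stopping time is $d^{-2}$, and the horizon is a large constant times $\log d$. For the best choice of levels, the worst-case number of target samples needed for a small constant integrated score error is
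$$\exp\big(\Theta(d\log^2 d/K^2)\big)\qquad\text{for } C\log d\le K\le c\sqrt{d\log d}.$$
It is at least $e^{\Omega(d)}$ for smaller $K$ and polynomial for larger $K$. The lower bound holds even though the population loss at every single level identifies the target. The upper bound also covers inexact backbones.

## 1 Introduction

Yang et al. (2024) model few-shot generation by a source $A_sZ$ and a target $A_{ta}Z$. The two share a latent variable $Z\in\mathbb R^d$, and both matrices have orthonormal columns. Pre-training learns the latent score, and fine-tuning learns $A_{ta}$. Their Theorem 4.3 bounds the target score error by a source term plus a term of order $n_{ta}^{-1/2}$, with coefficients polynomial in the dimension.

That theorem integrates the training loss over time. In their Section 5, the authors observe that $A_{ta}$ does not depend on time, and they train at one fixed time instead. For an isotropic Gaussian latent this gives a closed-form solution at any noise level.

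The observation applies to every latent law. Gaussian convolution is injective, so with an exact backbone, one noise level identifies the target from the population loss. One might therefore hope to remove the time integral from the general theorem. This leads to our question:

*How many noise levels must the fine-tuning loss contain for the escape from the curse of dimensionality to survive?*

The answer is governed by $dh^2$, where $h$ is the spacing of the levels on a logarithmic scale. We prove the following results for the empirical minimizer of the denoising loss.

- **A lower bound for any placement and weighting of the levels.** Suppose the levels leave a gap of logarithmic width $2h$, with $\sqrt{\log d/d}\lesssim h\le1/2$, well above the early stopping time and at a noise variance of order at most one. With polynomially small early stopping and a horizon of order $\log d$, some regular latent law forces $e^{\Omega(dh^2)}$ target samples, even with an exact backbone (Theorem 4.1).
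- **An upper bound with the same exponent.** Suppose the latent is subgaussian, the denoisers are Lipschitz, and the horizon is long enough. On a geometric grid of spacing $h\le1/32$, polynomially many samples times $e^{O(dh^2)}$ suffice for an exact backbone (Theorem 5.2).
- **The threshold.** In the regime of the abstract, polynomial sample size is possible exactly when $K=\Omega(\sqrt{d\log d})$ (Corollary 5.3).

## 2 Related Work

**The theory of few-shot diffusion models.** The architecture comes from the linear-subspace analysis of Chen et al. (2023), and the fine-tuning model is that of Yang et al. (2024). Yu and Yu (2026) give lower bounds for a different form of reuse, in which the subspace is frozen and the latent network is retrained.

**The statistical efficiency of score matching.** Scores at low noise barely see the weights of separated modes (Song and Ermon, 2019; Wenliang and Kanagawa, 2020). Koehler et al. (2023) turn this into a statistical lower bound for score matching without noise. As in our example, the fluctuations of a second statistic drown a weak signal. Losses that use a continuum of noise levels can repair the problem (Qin and Risteski, 2024; Chewi et al., 2025; Lütke Schwienhorst et al., 2026). We quantify the transition between one level and a continuum. Our example is hard even when the loss contains many levels on both sides of the gap.

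**The number of noise levels.** Song and Ermon (2020) proposed geometric levels with ratio $1+\Theta(1/\sqrt d)$, so that neighboring Gaussians overlap. Lee et al. (2022) use this overlap to analyze annealed Langevin sampling, and our upper bound uses it too.

The closest lower bound is that of Xun and Price (2026). They prove that sampling from approximate scores needs $\widetilde\Omega(\sqrt d)$ queries. We borrow their idea that a random codebook is informative only in a narrow window of noise levels, which is related to the collapse transition of Biroli et al. (2024).

Two later preprints refine the query complexity of sampling (arXiv:2612.27482 and arXiv:2612.31494). A stable sampler that queries only a grid shows that the scores on that grid determine the law. We claim no priority for that qualitative fact or for the scale $\sqrt d$.

Our contribution is the tradeoff between noise levels and *training samples*. Query lower bounds hide small score differences inside an oracle's permitted error. That is unavailable here, because the scores and the loss are exact, and an exact minimizer can exploit an exponentially small difference.

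## 3 The Few-shot Model and Its Training Schedule

### 3.1 The Forward Process and the Frozen Backbone

The variance preserving process runs over $t\in[\delta,T]$, with $\delta\le1/2$ and $T\ge1$. After division by $e^{-t/2}$, it adds Gaussian noise of variance $\tau=e^t-1$. We use $\tau$ throughout and write $[\tau_-,\tau_+]$ for its range. For a law $\mu$, let $\mu_\tau=\mu*\mathcal N(0,\tau I)$.

**Assumption 3.1.** The target samples $X_1,\dots,X_{n_{ta}}$ are independent copies of $A_{ta}Z$. Here $Z\sim q$ is the latent variable of the source, and $A_{ta}\in\mathbb R^{D\times d}$ has orthonormal columns.

Write $Vq$ for the law of $VZ$, and put $p=A_{ta}q$. The frozen backbone is a family of maps $F_\tau:\mathbb R^d\to\mathbb R^d$. It is *exact* if it equals
$$F^*_\tau(y)=\mathbb E[Z\mid Z+\sqrt\tau W=y].$$
For $V\in\mathbb R^{D\times d}$ with orthonormal columns, the fine-tuned score is
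$$s_{V,\tau}(y)=\big(VF_\tau(V^\top y)-y\big)/\tau .$$
This is the class $\mathcal Q_{NN}$ of Yang et al. (2024) in rescaled coordinates.

**Assumption 3.2.** There are $R,\beta\ge1$ such that $(\mathbb E\|Z\|^j)^{1/j}\le R\sqrt j$ for all $j\ge2$. For each $\tau\in[\tau_-,\tau_+]$, both $F_\tau$ and $F_\tau^*$ are $\beta$-Lipschitz and have norm at most $\beta\sqrt{1+\tau}$ at the origin.

For suitable $R$ and $\beta$, this follows from Assumptions 4.1 and 4.2 and the network class of Yang et al.

### 3.2 The Objective Function

A *schedule* is a probability measure $w$ on $[\tau_-,\tau_+]$. Fine-tuning returns a minimizer $\widehat V$ of
$$\widehat{\mathcal L}(V)=\frac1{n_{ta}}\sum_{i}\int\ell_\tau(X_i;V)\,w(d\tau),\qquad 
\ell_\tau(x;V)=\tau\,\mathbb E\big\|s_{V,\tau}(x+\sqrt\tau W)+W/\sqrt\tau\big\|^2 .$$
Every nonnegative weighting of the denoising loss has this form, up to a constant factor. The integrated loss of Yang et al. corresponds to a density, and their fixed-time loss to a point mass.

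We measure the error by
$$\mathcal E(V)=\int_{\tau_-}^{\tau_+}\mathbb E_{p_\tau}\|s_{V,\tau}-\nabla\log p_\tau\|^2\,d\tau .$$
This equals $T-\delta$ times the left side of their Theorem 4.3.

We use three standard facts. First, $\mathbb E_p\,\ell_\tau(X;V)$ differs from $\tau\,\mathbb E_{p_\tau}\|s_{V,\tau}-\nabla\log p_\tau\|^2$ by a constant independent of $V$ (Vincent, 2011). Second, subgaussian laws satisfy the relative de Bruijn identity (see Verdú, 2010):
$$\int_{\tau_-}^{\tau_+}\mathbb E_{\mu_\tau}\Big\|\nabla\log\frac{\mu_\tau}{\nu_\tau}\Big\|^2d\tau=2\,\mathrm{KL}(\mu_{\tau_-}\|\nu_{\tau_-})-2\,\mathrm{KL}(\mu_{\tau_+}\|\nu_{\tau_+}).\tag{1}$$
Third, convexity of relative entropy gives
$$\mathrm{KL}\big(p_\tau\|(Vq)_\tau\big)\le 2\,\mathbb E\|Z\|^2/\tau.\tag{2}$$

**Notations.** The letters $c,C$ denote positive absolute constants. The vector $W$ is standard Gaussian, and $\mathrm{TV}$ is total variation distance. We identify a smoothed law with its density. In the proofs, $n=n_{ta}$.

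## 4 A Gap in the Schedule Brings Back the Curse of Dimensionality

This section shows that one unobserved interval of noise levels can force an exponential sample size.

**Theorem 4.1.** *There are absolute constants $c,C$ with the following property. Let $d\ge C$ and $T\ge4\log d$. Suppose that $w$ gives no mass to $(\tau_*e^{-h},\tau_*e^{h})$, where*
$$0<h\le\tfrac12,\qquad C\delta/h^2\le\tau_*\le1,\qquad dh^2\ge C\log(de^T/\delta).$$
*For every $1\le n_{ta}\le e^{cdh^2}$, there is a latent law $q$ such that, with $D=d$, $A_{ta}=I$ and the exact backbone, the following holds with probability at least $1/6$. Every minimizer $\widehat V$ satisfies*
$$\mathrm{TV}\big(p_{\tau_-},(\widehat Vq)_{\tau_-}\big)\ge\frac1{50}\qquad\text{and}\qquad\mathcal E(\widehat V)\ge10^{-3}.$$
*The law $q$ satisfies Assumption 3.2 with $R,\beta\le Cd^3/\delta$. It also satisfies Assumptions 4.1 and 4.2 of Yang et al. with parameters polynomial in $d/\delta$.*

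### 4.1 Discussion on the Lower Bound

**Training at one time.** A single level misses one of the intervals $(e^{-3/2},e^{-1/2})$ and $(e^{-1/2},e^{1/2})$. Suppose $\delta\le c$, $T\ge4\log d$ and $\log(de^T/\delta)\le cd$. Then every choice of training time needs $e^{\Omega(d)}$ samples in the worst case. So the fixed-time objective cannot give the guarantee of Theorem 4.3 of Yang et al. under that theorem's assumptions. Their Gaussian result is unaffected, since only the subspace matters for an isotropic Gaussian.

**The source of the failure.** The backbone has no error, the model contains the target, and the optimization is exact. By Theorem 5.2 below, the same samples suffice on a finer grid once their number is a large enough polynomial and the horizon is long enough. The obstruction lies in the objective.

**Proof sketch.** We draw exponentially many Gaussian codewords $c_j$ and give $c_j$ twice the weight of $-c_j$. The decoders $I$ and $-I$ then produce laws at constant distance.

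Below the gap, a noisy point reveals its codeword, so the score ignores the weights. Above the gap, the mixture looks Gaussian, and the score again ignores them. The loss therefore distinguishes $I$ from $-I$ only by $e^{-\Omega(dh^2)}$.

An exact minimizer could still use that difference. To prevent this, we shift the latent law by a tiny vector. The shift adds a term of size about $1/n_{ta}$ to the loss difference, and this term has the wrong sign with constant probability.

Finally, the random codebook is rigid, so every accurate decoder is close to $I$. We show that all such decoders lose to their own negatives simultaneously. Appendix A gives the proof.

## 5 A Geometric Grid Attains the Exponent

The upper bound rests on an inequality that needs no regularity. For laws $\mu,\nu$ on $\mathbb R^m$, define the Le Cam divergence and a symmetric score discrepancy by
$$\mathrm{LC}(\tau)=\int\frac{(\mu_\tau-\nu_\tau)^2}{2(\mu_\tau+\nu_\tau)},\qquad 
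J(\tau)=\tau\int\min(\mu_\tau,\nu_\tau)\Big\|\nabla\log\frac{\mu_\tau}{\nu_\tau}\Big\|^2 .$$
Recall that $\mathrm{TV}^2\le\mathrm{LC}\le\mathrm{KL}$, and that $\mathrm{LC}(\tau)$ is nonincreasing.

**Theorem 5.1.** *For any probability laws $\mu,\nu$ on $\mathbb R^m$, any $\tau>0$, any integer $k\ge4$ and any $0<h\le1/(4k)$,*
$$\mathrm{LC}(\tau)-\mathrm{LC}(e^h\tau)\le Ch(m+k)\,m^{3/k}\,e^{2kmh^2}J(\tau)^{1-3/k}.$$

Thus the score discrepancy at one level controls the information lost before the next level. The bounds add along a grid, so the exponential factor is paid only once.

To include pre-training error, define
$$e(\tau)=\tau^{-1}\mathbb E_{q_\tau}\|F_\tau-F^*_\tau\|^2,\qquad 
\varepsilon_s=\int_{\tau_-}^{\tau_+}e(\tau)\frac{d\tau}\tau+\int e(\tau)\,w(d\tau).$$
This is the integrated score error of the backbone plus its average error on the schedule.

**Theorem 5.2.** *Assume Assumptions 3.1 and 3.2 and $\varepsilon_s\le1$. Let $w$ be uniform on the $K\ge2$ levels $\tau_-,\tau_-e^h,\dots,\tau_-e^{(K-1)h}=\tau_+$. For every integer $k\ge8$ with $h\le1/(4k)$,*
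$$\mathbb E\sup_{\widehat V}\mathcal E(\widehat V)\le\Pi\Big[e^{4kdh^2}\big(\varepsilon_s+n_{ta}^{-1/2}\big)^{1-4/k}+e^{-T/2}\Big].$$
*The supremum is over minimizers. The factor $\Pi$ is a fixed polynomial in $d,R,\beta,1/\delta,T,k$ and does not depend on $D$ or $K$.*

We now combine the two bounds. Take $\delta=d^{-2}$ and $T=T_0\log d$, where $T_0$ is a sufficiently large absolute constant, and let the backbone be exact. Call a schedule *successful* at a sample size if, with probability at least $0.9$, all minimizers have $\mathcal E<10^{-3}$. We require this for every $D$, every $A_{ta}$, and every latent satisfying Assumption 3.2 with $R=\beta=d^6$. Let $n^*(K)$ be the least sample size at which some schedule with at most $K$ atoms is successful.

**Corollary 5.3.** *In this regime, for all large $d$,*
$$\log n^*(K)=\begin{cases}\Omega(d),&K\le C\log d,\\[2pt] \Theta\big(d\log^2d/K^2\big),&C\log d\le K\le c\sqrt{d\log d},\\[2pt] O(\log d),&K\ge c\sqrt{d\log d}.\end{cases}$$

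### 5.1 Discussion on the Upper Bound

**Recovering the rate of the integrated loss.** Take $k=\max(8,\lceil\log n_{ta}\rceil)$, $T\ge\log n_{ta}$ and $h\le1/(4k\sqrt d)$. The bound becomes $O(\Pi)(\varepsilon_s+n_{ta}^{-1/2})$. So $\widetilde O(\sqrt d)$ levels retain the target-sample rate of Yang et al., with different polynomial coefficients.

**The choice of schedule.** The lower bound allows arbitrary locations and weights, and the upper bound uses equal weights on a geometric grid. In the middle range of Corollary 5.3, no tuning of the schedule improves the worst-case exponent by more than a constant factor.

## 6 Conclusion

The decoder of a few-shot diffusion model does not depend on time, but the evidence for it can be confined to a narrow window of noise levels. In the regime of Corollary 5.3, $\Theta(\sqrt{d\log d})$ levels are necessary and sufficient for the denoising-loss minimizer to have polynomial worst-case sample complexity. Between $C\log d$ levels and this threshold, we determine the exponent up to a constant factor.

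**Future work and limitation.** The lower bound concerns minimizers over orthonormal decoders with a schedule fixed in advance. It does not cover other estimators, data-dependent schedules, or times drawn afresh from a positive density. The hard latent depends on the schedule and the sample size, and it is far from log-concave. The gap must lie above the early stopping time by a factor of order $h^{-2}$. We do not determine the constant in the exponent, and the upper bound makes no claim about optimization time.

## References

Biroli, G., Bonnaire, T., de Bortoli, V., and Mézard, M. Dynamical regimes of diffusion models. *Nature Communications*, 2024.

Chen, M., Huang, K., Zhao, T., and Wang, M. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *ICML*, 2023.

Chewi, S., Kalavasis, A., Mehrotra, A., and Montasser, O. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.

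Han, T. S. and Verdú, S. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.

Koehler, F., Heckett, A., and Risteski, A. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.

Lee, H., Lu, J., and Tan, Y. Convergence for score-based generative modeling with polynomial complexity. *NeurIPS*, 2022.

Lütke Schwienhorst, B., Klein, N., and Lederer, J. Diffusion-based denoising beats vanilla score matching in parameter estimation: A theoretical explanation. arXiv:2605.22950, 2026.

Qin, Y. and Risteski, A. Fit like you sample: Sample-efficient generalized score matching from fast mixing diffusions. *COLT*, 2024.

*Score accuracy and the query complexity of diffusion sampling.* arXiv:2612.27482, 2026.

*Settling the query complexity of diffusion model sampling.* arXiv:2612.31494, 2026.

Song, Y. and Ermon, S. Generative modeling by estimating gradients of the data distribution. *NeurIPS*, 2019.

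Song, Y. and Ermon, S. Improved techniques for training score-based generative models. *NeurIPS*, 2020.

Verdú, S. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 2010.

Vincent, P. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.

Wenliang, L. K. and Kanagawa, H. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.

Xun, Z. and Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

Yang, R., Jiang, B., Chen, C., Jin, R., Wang, B., and Li, S. Few-shot diffusion models escape the curse of dimensionality. *NeurIPS*, 2024.

Yu, Y. and Yu, L. On the limits of latent reuse in diffusion models. arXiv:2605.13448, 2026.

# Appendix

## A The Proof of the Lower Bound

### A.1 The Construction

Dividing $Z$ by $\sqrt{\tau_*}$ and every noise variance by $\tau_*$ changes neither $\ell$ nor $\mathcal E$. We work in these units, so that $\tau_*=1$. Call a level *low* if $\tau\le e^{-h}$ and *high* if $\tau\ge e^h$. The schedule is supported on these two kinds of levels.

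Put $P=de^T/\delta$ and $\rho=\eta^2h^2$, where $\eta$ is a sufficiently small absolute constant. If the constant $C$ in the theorem is large, then $\delta\le\tau_-\le\rho$ and all levels lie in $[\delta,P]$. Exponents in $P^{O(1)}$ are absolute, and $o(1)$ is uniform as $d\to\infty$.

Define
$$\Lambda=\mathrm{diag}(d^2,1,\dots,1),\qquad \mathcal I(v)=\tfrac12\log\det(I+\Lambda/v),\qquad N=\lceil e^{\mathcal I(1)}\rceil .$$
Then $2^{d/2}\le N\le2^d$. Draw $c_1,\dots,c_N$ independently from $\mathcal N(0,\Lambda)$, and call the points $\pm c_j$ *signed codewords*. Set
$$\pi=\frac1N\sum_j\Big(\frac23\delta_{c_j}+\frac13\delta_{-c_j}\Big),\qquad b=\frac1{10}\sqrt{\frac\rho n},\qquad a=be_1,\qquad q=\pi*\mathcal N(a,\rho I).$$
The large first entry of $\Lambda$ forces an accurate decoder to preserve the direction of the shift $a$.

**Lemma A.1.** *With probability $1-o(1)$, the following event $\mathcal G$ holds.*

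1. *$\|\Lambda^{-1/2}c_j\|\le3\sqrt d$ for all $j$.*
2. *Distinct signed codewords are at least $\sqrt d/20$ apart.*
3. *For every $U\in O(d)$, at most $3d^2$ indices $k$ satisfy $\|Uc_k\pm c_j\|<\sqrt d/40$ for some $j\ne k$ and some sign.*
4. *For every $d\times d$ matrix $B$, at least $N/13$ indices satisfy $\|Bc_j\|^2\ge\frac12\|B\Lambda^{1/2}\|_F^2$.*

*Proof.* Item 1 fails with probability at most $Ne^{-2d}$.

A ball of radius $\sqrt d/20$ has $\mathcal N(0,\Lambda)$-mass at most $\theta=(\sqrt e/20)^d$, by the bound on the density times the volume. Since $N^2\theta\le0.33^d$, a union bound gives item 2.

Suppose items 1 and 2 hold and item 3 fails. By item 2, the relation $k\mapsto j$ is a partial injection. Hence it contains $d^2$ pairs with all indices distinct. Round $U$ to an operator-norm net of accuracy $1/(120d)$ and size at most $(Cd)^{d^2}$. Since $\|c_k\|\le3d^{3/2}$, each pair stays within distance $\sqrt d/20$. Such a configuration exists with probability at most $(Cd)^{d^2}(2N^2\theta)^{d^2}=o(1)$.

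For item 4, a centered Gaussian vector satisfies $\mathbb E\|Bc_j\|^4\le3(\mathbb E\|Bc_j\|^2)^2$. By the Paley–Zygmund inequality, the stated event has probability at least $1/12$. The sets $\{x:x^\top Hx\ge s\}$ have VC dimension at most $d^2+1$. Their empirical frequencies therefore have expected uniform deviation $O(d/\sqrt N)=o(1)$. ∎

**Regularity of the latent law.** On $\mathcal G$ and in the original units, $q$ is a Gaussian mixture with common variance in $[\delta,1]$. Its centers lie in a ball of radius $R_0=O(d^{3/2})$.

A mixture with common variance $v$ has log-density Hessian $-I/v+\mathrm{Cov}(\text{center}\mid y)/v^2$. So the variance preserving scores are $O(d^3/\delta^2)$-Lipschitz at all times. Also, $F^*_\tau$ is $O(d^3/\delta)$-Lipschitz and $\|F_\tau^*(0)\|\le R_0$.

The density is smooth and positive, and $\mathbb EZZ^\top\succeq\delta I$. For $\|z\|\ge2R_0+3\sqrt{d\log(1/\delta)}$, it is at most $(2\pi)^{-d/2}e^{-\|z\|^2/16}$. The moment condition holds with $R=O(d^{3/2})$. This proves the regularity claims in Theorem 4.1.

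### A.2 Accurate Decoders Are Close to the Identity

Let
$$\mathcal U=\{U\in O(d):\|(U-I)\Lambda^{1/2}\|_F\le20\sqrt\rho\}.$$

**Lemma A.2.** *On $\mathcal G$, every $U\in O(d)\setminus\mathcal U$ satisfies $\mathrm{TV}(q_{\tau_-},(Uq)_{\tau_-})\ge1/50$ and $\mathcal E(U)\ge10^{-3}$.*

*Proof.* Both mixtures have component variance $v=\rho+\tau_-\le2\rho$. Let $S$ be the set of $j$ with $\|(U-I)c_j\|\ge14\sqrt\rho$. Item 4 gives $|S|\ge N/13$. For $j\in S$, the centers $a+c_j$ and $U(a+c_j)$ are at least $9\sqrt v$ apart.

Let $E_j$ consist of the points that are within $\sqrt d/100$ of $c_j$ and are closer to $a+c_j$ than to $U(a+c_j)$. Put $E=\bigcup_{j\in S}E_j$.

For small $\eta$, each component has mass $1-o(1)$ within $\sqrt d/100$ of its unshifted center, which is $\pm c_k$ or $\pm Uc_k$. The Gaussian tail beyond $4.5$ is below $10^{-3}$. Therefore
$$q_{\tau_-}(E)\ge\frac{|S|}N\cdot\frac23(1-10^{-3})-o(1).$$

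Now consider the ball of radius $\sqrt d/100$ around $\pm Uc_k$. By item 3, except for $3d^2$ indices $k$, it can meet $E_j$ only when $j=k$. For $k\in S$, the positive component gives $E_k$ mass at most $10^{-3}$. The negative component contributes at most its weight. Thus
$$(Uq)_{\tau_-}(E)\le\frac{|S|}N\Big(\frac23\cdot10^{-3}+\frac13\Big)+o(1).$$
The difference is at least $0.33/13-o(1)\ge1/50$.

The backbone is exact, so $s_{U,\tau}=\nabla\log(Uq)_\tau$. In the original units, $\mathbb E\|Z\|^2=O(d^3)$ and $\tau_+\ge d^4-1$. Equations (1) and (2) and Pinsker's inequality give $\mathcal E(U)\ge4/50^2-o(1)\ge10^{-3}$. ∎

### A.3 Outside the Gap, the Loss Ignores the Weights

For a level $\tau$, put $v=\tau+\rho$. Let $M_v(y)$ be the posterior mean of $c\sim\pi$ given $c+\sqrt vW=y$. Define
$$\lambda_\tau(z)=\tau\,\mathbb E\Big\|\frac{M_v(y)-y}v+\frac W{\sqrt\tau}\Big\|^2,\qquad y=z+\sqrt\tau W.$$
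Tweedie's formula gives $\ell_\tau(x;U)=\lambda_\tau(U^\top x-a)$.

For a signed codeword $c$, define a reference mean $M^0_v(y)$. It equals $c$ at low levels and $\Lambda(\Lambda+vI)^{-1}y$ at high levels. Let $\lambda^0_\tau(z;c)$ be the loss obtained by substituting it for $M_v$. Up to an additive constant depending only on $\tau$,
$$\lambda_\tau^0(z;c)=\begin{cases}\tau\|z-c\|^2/v^2,&\tau\text{ low},\\ \tau\|(\Lambda+vI)^{-1}z\|^2,&\tau\text{ high}.\end{cases}\tag{3}$$
With $r=63\sqrt{\rho d}$, set
$$\Xi_j=\sum_{c\in\{c_j,-c_j\}}\int\sup_{\|z-c\|\le r}\big|\lambda_\tau(z)-\lambda^0_\tau(z;c)\big|\,w(d\tau).$$

**Lemma A.3.** *Averaged over the codebook, $\mathbb E[\mathbf 1_{\mathcal G}\,\Xi_j]\le P^{O(1)}e^{-10^{-4}dh^2}$.*

*Proof.* It suffices to prove the bound at each low or high level. Fix $c=\pm c_j$ and $\|z-c\|\le r$. Put $\Delta(y)=\|M_v(y)-M_v^0(y)\|$.

On $\mathcal G$ we have $\|M_v\|\le3d^{3/2}$. So at $y=z+\sqrt\tau W$, we have $\Delta(y)\le P^{O(1)}(1+\|W\|)$. Expanding the squares gives
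$$|\lambda_\tau(z)-\lambda^0_\tau(z;c)|\le P^{O(1)}\,\mathbb E\big[\Delta(y)(1+\|W\|)\big].\tag{4}$$

*Step 1: very low levels.* Let $\tau<10^{-5}$. Except with probability $e^{-d/2}$, we have $\|W\|\le2\sqrt d$, and then $\|y-c\|\le\sqrt d/80$ for small $\eta$. By item 2, the posterior odds against $c$ are at most $4N\exp(-d/(1600v))\le e^{-d}$. By Cauchy–Schwarz on the exceptional event, (4) is at most $P^{O(1)}e^{-d/4}$.

*Step 2: removing the displacement.* From now on, $\tau\ge10^{-5}$. Let $L$ be the density of $\mathcal N(z,\tau I)$ with respect to $\mathcal N(c,vI)$. The density of $\mathcal N(z,\tau I)$ is at most $(v/\tau)^{d/2}$ times that of $\mathcal N(z,vI)$. Hence
$$\int L^3\,d\mathcal N(c,vI)\le\exp\Big(\frac{1.5\rho d+3r^2}\tau\Big)\le e^{4\cdot10^{-4}dh^2}$$
for small $\eta$.

Put $\bar\Delta(c)=\int\Delta\,d\mathcal N(c,vI)$. Apply Hölder's inequality with exponents $2,4,4$ to the factors $\Delta^{1/2}$, $L^{3/4}$ and $L^{1/4}\Delta^{1/2}(1+\|W\|)$. This bounds (4), uniformly in $z$, by
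$$P^{O(1)}e^{10^{-4}dh^2}\,\bar\Delta(c)^{1/2}.$$
Since $1/4096>2\cdot10^{-4}$, Jensen's inequality reduces the lemma to
$$\mathbb E[\mathbf 1_{\mathcal G}\bar\Delta(\pm c_j)]\le P^{O(1)}e^{-dh^2/2048}.\tag{5}$$

*Step 3: the information density.* Let $g$ be the density of $\mathcal N(0,\Lambda+vI)$, and let $\iota(c,y)=\log[\mathcal N(y;c,vI)/g(y)]$. Take $c\sim\mathcal N(0,\Lambda)$ and $y=c+\sqrt vW$.

Each coordinate contributes half the difference of the squares of two correlated standard normals to $\iota-\mathcal I(v)$. This contribution has the law of $\kappa\xi\xi'$, where $0\le\kappa\le1$ and $\xi,\xi'$ are independent standard normals. So $\mathbb Ee^{s(\iota-\mathcal I(v))}\le e^{s^2d}$ for $|s|\le1/2$. Taking $s=\pm h/32$ gives
$$\mathbb P\big(\pm(\iota-\mathcal I(v))\ge dh/16\big)\le e^{-dh^2/1024}.\tag{6}$$
Moreover, $-d\mathcal I/d\log v\ge d/(2(1+v))$.

*Step 4: low levels.* Here $v\le e^{-h/2}$, so $\mathcal I(v)\ge\mathcal I(1)+dh/8$. The posterior odds against $c=\pm c_j$ are at most
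$$2e^{-2\langle c,y\rangle/v}+2e^{-\iota(c,y)}\sum_{k\ne j}\big(e^{\iota(c_k,y)}+e^{\iota(-c_k,y)}\big).$$
Given $(c,y)$, each exponential in the sum has mean one. Using $\min(1,x)\le\sqrt x$ for the first term and concavity for the second, the expected posterior mass outside $c$ is at most
$$\sqrt2\,\mathbb Ee^{-\langle c,y\rangle/v}+\mathbb E\min(1,4Ne^{-\iota})\le\sqrt2\cdot2^{-d/2}+e^{-dh^2/1024}+8e^{-dh/16}.$$
We used $\mathbb Ee^{-\langle c,y\rangle/v}=\det(I+\Lambda/v)^{-1/2}$ and (6). On $\mathcal G$, $\Delta$ is at most $6d^{3/2}$ times this posterior mass. This proves (5) at low levels.

*Step 5: high levels.* Here $\mathcal I(v)\le\mathcal I(1)-dh/6$. We use the soft-covering argument of Han and Verdú (1993). For fixed $y$, the vectors
$$\zeta_k(y)=e^{\iota(c_k,y)}\big(c_k-M_v^0(y)\big)$$
are independent and centered. Bayes' formula, the triangle inequality and the symmetry of $\mathcal N(0,\Lambda)$ give
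$$\mathbb E\int\pi_v\,\Delta\le\int g(y)\,\mathbb E\Big\|\frac1N\sum_k\zeta_k(y)\Big\|\,dy .$$

Split each $\zeta_k$ according to whether $\iota\le\mathcal I(v)+dh/16$, and center both parts. On the first part, $e^\iota\le Ne^{-dh/16}$, and we bound the variance. On the second, we use the triangle inequality, Cauchy–Schwarz and (6). Under the joint Gaussian law, $\mathbb E\|c-M_v^0(y)\|^2\le\operatorname{tr}\Lambda$. So the right side is at most
$$\sqrt{\operatorname{tr}\Lambda}\,\big(e^{-dh/32}+2e^{-dh^2/2048}\big).$$
Each signed codeword has $\pi$-mass at least $1/(3N)$, and the indices are exchangeable. This proves (5) at high levels. ∎

### A.4 The Shift Selects the Wrong Decoder

*Proof of Theorem 4.1.* Write the samples as $X_i=a+c^{(i)}+\sqrt\rho\,G_i$, with $c^{(i)}\sim\pi$ and $G_i$ standard Gaussian. Bars denote sample means. Probabilities are over both the codebook and the samples.

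If the constant $c$ in the theorem is small, the sampled indices are distinct with probability at least $1-n^2/N=1-o(1)$. Given distinct indices, the $c^{(i)}$ are independent $\mathcal N(0,\Lambda)$ vectors. So the event
$$\bar c_1\le0,\qquad \sqrt n\,\bar G_1\le-1/4\tag{7}$$
has probability at least $0.2-o(1)$, where the subscript $1$ denotes the first coordinate.

With probability $1-o(1)$, the following also hold:

- the event $\mathcal G$, and $\|G_i\|\le2\sqrt d$ for all $i$;
- $|\bar X_1|\le d^{3/2}/\sqrt n$ and $\|(\bar X_2,\dots,\bar X_d)\|\le3\sqrt{d/n}$;
- the average of $\Xi_j$ over the sampled indices is at most $P^{O(1)}e^{-10^{-4}dh^2}$.

The last statement follows from Lemma A.3 and Markov's inequality. We work on the intersection of these events with (7), which has probability at least $1/6$.

Fix any $U\in\mathcal U$, and put $z_i=U^\top X_i$. By item 1,
$$\|(U^\top-I)c^{(i)}\|=\|(I-U)c^{(i)}\|\le60\sqrt{\rho d}.$$
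So $z_i-a$ is within $r$ of $c^{(i)}$, and $-z_i-a$ is within $r$ of $-c^{(i)}$. We may therefore replace $\lambda$ by $\lambda^0$ in both $\widehat{\mathcal L}(U)$ and $\widehat{\mathcal L}(-U)$. Equation (3) gives
$$\widehat{\mathcal L}(U)-\widehat{\mathcal L}(-U)\ge-4b\big[\alpha_{\rm lo}(\bar z_1-\bar c_1)+\alpha_{\rm hi}\bar z_1\big]-P^{O(1)}e^{-10^{-4}dh^2},\tag{8}$$
where
$$\alpha_{\rm lo}=\int_{\rm low}\frac\tau{v^2}\,w(d\tau),\qquad\alpha_{\rm hi}=\int_{\rm high}\frac\tau{(d^2+v)^2}\,w(d\tau).$$
These are nonnegative, and their sum is at least $P^{-O(1)}$.

Put $u=Ue_1$. Then $\|u-e_1\|\le20\sqrt\rho/d$ and $|u_1-1|=\|u-e_1\|^2/2$. The bounds on $\bar X$ give
$$\bar z_1=\langle u,\bar X\rangle=b+\bar c_1+\sqrt\rho\,\bar G_1+O\Big(\sqrt{\frac\rho{dn}}\Big).$$
By (7), both $\bar z_1-\bar c_1$ and $\bar z_1$ are at most $-b$. So the first term on the right of (8) is at least $P^{-O(1)}/n$.

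Since $n\le e^{cdh^2}$ and $dh^2\ge C\log P$, the right side of (8) is positive for suitable absolute constants. This holds for all $U\in\mathcal U$ at once. Hence no minimizer lies in $\mathcal U$, and Lemma A.2 applies to every minimizer.

By averaging, some fixed codebook in $\mathcal G$ has failure probability at least $1/6$ over the samples. ∎

## B The Proof of the Upper Bound

### B.1 The Inequality Between Neighboring Levels

*Proof of Theorem 5.1.* Draw a fair sign $\sigma$. Draw $Y$ from $\mu_\tau$ if $\sigma=1$ and from $\nu_\tau$ otherwise. Then $Y\sim\omega_\tau$, where $\omega=(\mu+\nu)/2$. Put
$$u(y)=\mathbb E[\sigma\mid Y=y]=\frac{\mu_\tau(y)-\nu_\tau(y)}{\mu_\tau(y)+\nu_\tau(y)},$$
so that $\mathrm{LC}(\tau)=\mathbb Eu(Y)^2$.

Let $Y'=Y+\xi$, with $\xi\sim\mathcal N(0,(e^h-1)\tau I)$ independent of $(\sigma,Y)$. Then $\mathbb E[\sigma\mid Y']=\mathbb E[u(Y)\mid Y']$. Conditional expectation is the best predictor in $L^2$, so
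$$\mathrm{LC}(\tau)-\mathrm{LC}(e^h\tau)=\mathbb E\,\mathrm{Var}(u(Y)\mid Y')\le\mathbb E\big(u(Y)-u(Y')\big)^2\le\int_0^1\mathbb E\Big[g(Y+r\xi)\frac{\|\xi\|^2}\tau\Big]dr,\tag{9}$$
where $g=\tau\|\nabla u\|^2$.

We need two moments of $g$ under $\omega_\tau$. With $\alpha=\mu_\tau/(\mu_\tau+\nu_\tau)$,
$$\nabla u=2\alpha(1-\alpha)\big(\nabla\log\mu_\tau-\nabla\log\nu_\tau\big).$$
This gives $\mathbb E_{\omega_\tau}g\le J(\tau)/2$. By convexity, it also gives
$$\|\nabla u\|^6\le64\big(\alpha\|\nabla\log\mu_\tau\|^6+(1-\alpha)\|\nabla\log\nu_\tau\|^6\big).$$
Under its own law, each score is a conditional expectation of $-W/\sqrt\tau$. Hence $\mathbb E_{\omega_\tau}g^3\le Cm^3$.

Fix $r\in[0,1]$. The point $Y+r\xi$ has law $\omega_{(1+x)\tau}$, where $x=r^2(e^h-1)\le2h$. Let $L=\omega_{(1+x)\tau}/\omega_\tau$. Data processing reduces its moments to those of two centered Gaussians:
$$\mathbb E_{\omega_\tau}L^{k-1}\le\big[(1+x)^{k-2}(1-(k-2)x)\big]^{-m/2}\le e^{mk^2x^2/2}\le e^{2mk^2h^2}.$$
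Here we used $(k-2)x\le1/2$ and $\log(1-y)\ge-y-y^2$ for $0\le y\le1/2$.

Let $\psi(y)=\mathbb E[\|\xi\|^2/\tau\mid Y+r\xi=y]$. Jensen's inequality gives $\mathbb E_{\omega_\tau}[L\psi^k]\le(2h(m+2k))^k$.

The integrand in (9) equals $\mathbb E_{\omega_\tau}[gL\psi]$. By Hölder's inequality, with all expectations under $\omega_\tau$, it is at most
$$(\mathbb Eg)^{1-3/k}\,(\mathbb Eg^3)^{1/k}\,(\mathbb EL^{k-1})^{1/k}\,(\mathbb E[L\psi^k])^{1/k}.$$
Substituting the four bounds proves the theorem. ∎

### B.2 The Error of the Fine-tuned Model

*Proof of Theorem 5.2.* The polynomial $\Pi$ may change between lines.

*Step 1: the error on the grid.* With $B=V^\top A_{ta}$ and $W\in\mathbb R^d$,
$$\ell_\tau(A_{ta}Z;V)=\tau^{-1}\Big(\mathbb E_W\|F_\tau(BZ+\sqrt\tau W)-BZ\|^2+\|Z\|^2-\|BZ\|^2\Big).$$
On the operator-norm unit ball, this is $\Pi(1+\|Z\|^2)$-Lipschitz in $B$, uniformly in $\tau\ge\delta$. The ball has $\epsilon$-covering number at most $(3/\epsilon)^{d^2}$.

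Subtract the value at $B=0$, which does not affect the minimizers. Symmetrization and Dudley's entropy bound then show that the expected uniform deviation of the empirical loss is at most $\Pi/\sqrt n$.

Put $H_\tau(V)=\tau\,\mathbb E_{p_\tau}\|s_{V,\tau}-\nabla\log p_\tau\|^2$, and note that $H_\tau(A_{ta})=e(\tau)$. Comparing a minimizer with $A_{ta}$ and using Vincent's identity gives
$$\mathbb E\sup_{\widehat V}\int H_\tau(\widehat V)\,w(d\tau)\le\varepsilon_s+\Pi/\sqrt n.\tag{10}$$

*Step 2: from the grid to the law.* Fix a minimizer $V$, and let $\mu=p$ and $\nu=Vq$. Both laws are supported on a subspace of dimension $m\le2d$. After smoothing, they have the same independent Gaussian factor on its orthogonal complement. We may therefore compute $\mathrm{LC}$, $J$ and $\mathrm{KL}$ in dimension $m$.

We have
$$s_{V,\tau}(y)-\nabla\log\nu_\tau(y)=\tau^{-1}V(F_\tau-F^*_\tau)(V^\top y).\tag{11}$$
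Its mean square under $\nu_\tau$ is $e(\tau)/\tau$. Since $J$ uses the minimum of the two densities,
$$J(\tau)\le2H_\tau(V)+2e(\tau).$$

Sum Theorem 5.1 along the grid, using concavity and $hK\le2\log(\tau_+/\tau_-)$. Equation (2) bounds $\mathrm{LC}(\tau_+)$ by $\Pi e^{-T}$. Together with (10), this gives
$$\mathbb E\sup_{\widehat V}\mathrm{LC}(\tau_-)\le\Pi\Big[e^{4kdh^2}(\varepsilon_s+n^{-1/2})^{1-3/k}+e^{-T}\Big].\tag{12}$$

*Step 3: from the law to the integrated error.* For $x\ge0$,
$$x\log x-x+1\le C\,\frac{(x-1)^2}{x+1}\,(1+\log_+x).$$
Jensen's inequality applied to $\nu_\tau$, and the upper bound $(2\pi\tau)^{-m/2}$ on $\mu_\tau$, give
$$\log\frac{\mu_\tau(y)}{\nu_\tau(y)}\le\frac{\|y\|^2+\mathbb E\|Z\|^2}\tau\qquad(y\in\mathbb R^m).$$
At $\tau=\tau_-$, the right side has $L^k(\omega_\tau)$-norm at most $\Pi$. Since $|u|\le1$, Hölder's inequality yields
$$\mathrm{KL}(\mu_{\tau_-}\|\nu_{\tau_-})\le\Pi\,\mathrm{LC}(\tau_-)^{1-1/k}.$$
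By (1), this bounds the integrated squared difference between the exact scores of $\mu$ and $\nu$.

It remains to bound (11) under $\mu_\tau$. The region $\{\mu_\tau\le3\nu_\tau\}$ contributes at most $3e(\tau)/\tau$. On its complement we have $u>1/2$, so the complement has $\mu_\tau$-probability at most $8\,\mathrm{LC}(\tau)\le8\,\mathrm{LC}(\tau_-)$. By Assumption 3.2, the squared norm of (11) has $L^k(\mu_\tau)$-norm at most $\Pi(1+\tau)/\tau^2$.

Applying Hölder's inequality on the complement and integrating over $\tau$, we obtain
$$\mathcal E(V)\le\Pi\big(\varepsilon_s+\mathrm{LC}(\tau_-)^{1-1/k}\big).$$
The theorem follows from (12), Jensen's inequality, $\varepsilon_s\le1$ and $(1-3/k)(1-1/k)\ge1-4/k$. ∎

### B.3 The Number of Levels

*Proof of Corollary 5.3.* For the lower bounds, let $K\le c\sqrt{d\log d}$ and put
$$h=\min\Big\{\frac12,\frac{\log d}{4(K+1)}\Big\}.$$
The interval $[d^{-1/2},1]$ contains $K+1$ disjoint open intervals of logarithmic width $2h$. A schedule with at most $K$ atoms misses one of them.

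For small $c$, we have $dh^2\ge C\log(de^T/\delta)$. Also $C\delta/h^2\le C/d\le d^{-1/2}$. So Theorem 4.1 applies, and its latent has $R,\beta\le Cd^5\le d^6$. Since $1/6>0.1$, we get $\log n^*(K)=\Omega(dh^2)$. This is the lower bound in the first two cases.

For the upper bounds, use the geometric grid with $K\ge C\log d$. Its spacing satisfies $h=O(\log d/K)$, and $h\le1/32$ for large $C$. Theorem 5.2 with $k=8$ and $\varepsilon_s=0$ gives
$$\mathbb E\sup_{\widehat V}\mathcal E(\widehat V)\le\Pi\big(e^{32dh^2}n^{-1/4}+e^{-T/2}\big).$$
A large absolute $T_0$ makes $\Pi e^{-T/2}=o(1)$. The whole bound is then at most $10^{-4}$ for some $n$ with
$$\log n=O\big(\log d+d\log^2d/K^2\big).$$
Markov's inequality shows that the schedule is successful. This gives the upper bound in the last two cases. ∎
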